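# Nearly optimal parameter convergence of logistic regression on general data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On arbitrary data, gradient descent for logistic regression escapes along a ray. Its direction maximizes the margin of the separable part of the data, and its offset minimizes the risk of the rest. The known rate of convergence to this direction is only logarithmic. This paper gives nearly matching upper and lower bounds on the best rate attainable with step sizes fixed in advance. A schedule depending only on the horizon $T$ finds the direction to accuracy $\exp(-\Omega(\sqrt T/\ln T))$ on every dataset, and the offset and optimal risk to accuracy $e^{-\Omega(T)}$. A single infinite schedule, with two tuning constants, finds the direction at rate $O(\ln(t)^2/t)$. Schedules which keep the risk from exploding cannot beat $\exp(-O(\sqrt T\ln T))$ and $\Omega(1/t)$, respectively.

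## 1 Introduction

Given examples $((x_i,y_i))_{i=1}^n$, write $z_i:=y_ix_i$ and consider the empirical risk
$$
\mathcal R(w):=\frac1n\sum_{i=1}^n\ell(-\langle z_i,w\rangle),\qquad \ell(x)=\ln(1+e^x)\quad\text{or}\quad\ell(x)=e^x ,
$$
with infimum $\bar{\mathcal R}$. Gradient descent starts from $w_0=0$ and sets $w_{j+1}:=w_j-\eta_j\nabla\mathcal R(w_j)$, with step sizes $\eta_j>0$.

Ji and Telgarsky (2018) described these iterates without any separability assumption. The data determine a subspace $S$ with orthogonal projection $P$, an offset $\bar v\in S$, and, unless the infimum is attained, a maximum margin direction $\bar u\perp S$. With $\eta_j=1$ they prove $\mathcal R(w_t)-\bar{\mathcal R}=O(\ln(t)^2/t)$. With $\eta_j=1/\sqrt{j+1}$ they prove
$$
|Pw_t-\bar v|=O\Big(\frac{\ln t}{t^{1/4}}\Big),\qquad \Big|\frac{w_t}{|w_t|}-\bar u\Big|=O\Big(\sqrt{\frac{\ln\ln t}{\ln t}}\Big),
$$
and likewise for the constrained optimum $\bar w_t:=\arg\min\{\mathcal R(w):|w|\le|w_t|\}$.

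On separable data the curvature vanishes along the path, so growing step sizes give much faster rates. On general data the curvature over $S$ does not vanish. A step long enough to make progress along $\bar u$ then multiplies the error in the offset by a factor exponential in the current margin. This conflict determines the optimal rates.

**Theorem 1** (Simplification of Theorems 9, 10 and 11). *Suppose $|z_i|\le1$, and let $\ell$ be either loss. Constants depend on the data, and claims about $\bar u$ apply whenever it exists.*

1. **(Known horizon.)** *There are explicit step sizes, depending only on $T$, such that for every dataset, all large $T$, and $w\in\{w_T,\bar w_T\}$,*
$$
\mathcal R(w)-\bar{\mathcal R}\le e^{-\Omega(T)},\qquad |Pw-\bar v|\le e^{-\Omega(T)},\qquad \Big|\frac w{|w|}-\bar u\Big|\le e^{-\Omega(\sqrt T/\ln T)} .
$$
2. **(Unknown horizon.)** *There is an explicit infinite schedule with two integer parameters such that, for every dataset and sufficiently large parameters,*
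$$
\mathcal R(w_t)-\bar{\mathcal R}\le e^{-\Omega(t/\ln t)},\qquad |Pw_t-\bar v|\le e^{-\Omega(t/\ln t)},\qquad \Big|\frac{w_t}{|w_t|}-\bar u\Big|=O\Big(\frac{\ln(t)^2}t\Big).
$$
3. **(Optimality.)** *On a compact family of four-point datasets, over which parts 1 and 2 hold uniformly, every $T$-step schedule keeping the risk below $e^{\sqrt T}$ has worst-case directional error at least $e^{-O(\sqrt T\ln T)}$. Every infinite schedule which recovers the offset and keeps $\mathcal R(w_t)\le e^t$ has worst-case directional error $\Omega(1/t)$ infinitely often.*

The method is plain gradient descent, without momentum, normalization, line search or restarts, and the support vectors may be degenerate. The upper bounds are asymptotic: the threshold on $T$ depends on the data and can be very large. The long steps are exponentially large, and exact arithmetic is assumed.

**Problem structure (Section 2).** Far along the ray, the rescaled risk approaches a *residual function*. This function again has a strongly convex part and a separable part, so each lemma about the risk also applies to it.

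**Short and long steps (Section 3).** One long step followed by many short steps performs one gradient step on the residual function.

**Risk and parameter convergence (Section 4).** Both schedules use this simulation to minimize the residual function quickly, which aligns the negative gradient of the risk with $\bar u$.

**Lower bounds (Section 5).** Stability over $S$ limits the number of long steps, and this limits the accuracy of the direction.

**Related work (Section 6).** The final section compares rates and credits the ideas used.

### 1.1 Notation

The norm $|\cdot|$ is Euclidean, and $\ln_+x:=\max\{0,\ln x\}$. Positive constants $c,C$, and those hidden in asymptotic notation, depend only on the data or function under discussion unless stated otherwise. Both losses satisfy
$$
0<\ell''\le\ell'\le\ell\le\exp,\qquad \ell'\ge\frac{\ell}{1+\ell},\qquad e^x-\ell'(x)\le e^{2x},\qquad \ell(x)\le1\Rightarrow e^x\le2\ell(x). \tag{1}
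$$
A step on $f$ of size $\eta$ with *error* $\zeta$ is the update $w\mapsto w-\eta(\nabla f(w)+\zeta)$. Steps on $\mathcal R$ are always exact; errors arise only in simulated steps.

## 2 Problem structure

The starting point is the structure theorem of Ji and Telgarsky (2018, Section 2). There is a unique set $Z$ of examples with the following properties, where $S:=\operatorname{span}\{z_i:i\notin Z\}$. The risk of the examples outside $Z$ has a unique minimizer $\bar v$ over $S$, and some $u\in S^\perp$ has $\langle z_i,u\rangle>0$ for all $i\in Z$. Thus $\mathcal R$ belongs to the following class.

**Definition 2.** A function $f=h+\varphi$ on a Euclidean space $S\oplus S^\perp$, with orthogonal projections $P$ and $Q$, is *split* if:

- $h=h\circ P$ is smooth, and its restriction to $S$ has positive definite Hessians and a minimizer $\bar v$;
- $\varphi(w)=\sum_{i\in Z}c_i\,\ell(-\langle z_i,w\rangle)$ is a finite sum with $c_i>0$ and $|z_i|\le1$, and some $u\in S^\perp$ has $\langle z_i,u\rangle>0$ for all $i\in Z$.

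Let $\hat u$ be the shortest $u\in S^\perp$ with $\langle z_i,u\rangle\ge1$ for all $i\in Z$. If $Z$ is empty then $\hat u=0$. Otherwise the margin is $\gamma:=1/|\hat u|\le1$, and $\bar u:=\gamma\hat u$. Let $\lambda$ be the least eigenvalue of $\nabla^2h(\bar v)$ on $S$, with $\lambda:=1$ if $S=\{0\}$.

Note that $\inf f=h(\bar v)$, and by (1),
$$
|\nabla\varphi|\le\varphi,\qquad 0\preceq\nabla^2\varphi\preceq\varphi I,\qquad \varphi(w+x)\le e^{|x|}\varphi(w). \tag{2}
$$
Within distance 1 of any sublevel set of $f$, both $Pw$ and $\varphi(w)$ are bounded. Hence $\nabla f$ and $\nabla^2f$ are bounded there, and $\nabla^2h\succeq\mu P$ for some $\mu>0$.

**Lemma 3.** *On each sublevel set of a split function, $|Pw-\bar v|$ and $f(w)-\inf f$ are $O(|\nabla f(w)|)$.*

Now write $Qw=s\hat u+r$. The number $s$ will be set by the schedule and is called the *clock*, while $r$ is the *residual*. With support vectors $V:=\{i\in Z:\langle z_i,\hat u\rangle=1\}$, define the *residual function* on $S^\perp$ by
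$$
f^\sharp(r):=\langle\hat u,r\rangle+E(r),\qquad E(r):=\sum_{i\in V}c_i\,e^{-\langle z_i,\bar v+r\rangle}.
$$

**A nondegenerate example.** For the two points $(\frac12,\pm\frac12)$, the residual function $2r_1+e^{-r_1/2}\cosh(r_2/2)$ has a minimizer.

**A degenerate example.** For the points $(\frac12,0)$ and $(\frac12,\frac12)$, it is $2r_1+\frac12e^{-r_1/2}(1+e^{-r_2/2})$. Its infimum is approached along a ray, just like the risk of general data.

**Theorem 4.** *Let $f$ be split.*

1. **(The residual function is split.)** *There is $V_+\subseteq V$ with $\hat u=\sum_{i\in V_+}\alpha_iQz_i$ and all $\alpha_i>0$, such that $f^\sharp$ is split with subspace $\operatorname{span}\{Qz_i:i\in V_+\}$. Its separable part consists of the terms of $E$ indexed by $V\setminus V_+$.*
2. **(Approximation.)** *There is $\delta\in(0,\frac1{10}]$ such that, if $Qw=s\hat u+r$ with $|r|\le\delta s$ and $|Pw-\bar v|\le e^{-s/3}$, then*
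$$
e^sQ\nabla f(w)=-\hat u+\nabla f^\sharp(r)+O(e^{-\delta s}),\qquad e^s\varphi(w)=E(r)+O(e^{-\delta s}). \tag{3}
$$

Set $F:=\mathcal R^\sharp$ and $G:=F^\sharp$. Objects attached to $F$ carry the subscript 1, as in $h_1,\varphi_1,P_1,Q_1,\bar v_1,\hat u_1,\lambda_1,\delta_1$. No deeper level will be needed, however degenerate the data.

## 3 Short and long steps

Both schedules begin with a warm start of bounded steps. Call $(\tau_j,w_j)_j$ a *slow path* for $f$ if $\tau_j\uparrow\infty$, the increments $\eta_j:=\tau_{j+1}-\tau_j$ are bounded, and the following holds for all large $j$. The point $w_{j+1}$ arises from $w_j$ by a step of size $\eta_j$ with error $O(\tau_j^{-2})$, and $\eta_j\nabla^2f\preceq I$ on $[w_j,w_{j+1}]$.

**Lemma 5.** *Consider a slow path for a split function $f$, and set $r_j:=Qw_j-\hat u\ln\tau_j$.*

1. *$f(w_j)-\inf f$, $|\nabla f(w_j)|$ and $|Pw_j-\bar v|$ are $O(1/\tau_j)$, and $|P\nabla f(w_j)|=O(1/\tau_j^2)$.*
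2. *$|r_j|=O(\sqrt{\ln\tau_j})$.*
3. *$(\ln\tau_j,r_j)_j$ is a slow path for $f^\sharp$, and $\tau_j\nabla f(w_j)=-\hat u+\nabla f^\sharp(r_j)+O(\tau_j^{-\delta})$.*

**Corollary 6.** *Run gradient descent on $\mathcal R$ with $\eta_j\le1$ and $\tau:=\sum_{j<t}\eta_j\to\infty$. Set $s:=\ln\tau$, $\sigma:=\ln s$, $r:=Qw_t-s\hat u$ and $q:=Q_1r-\sigma\hat u_1$. Then*
$$
\begin{aligned}
&|Pw_t-\bar v|=O(1/\tau), &&|P\nabla\mathcal R(w_t)|=O(1/\tau^2), &&-\tau\nabla\mathcal R(w_t)=\hat u-\nabla F(r)+O(\tau^{-\delta}),\\
&|P_1r-\bar v_1|=O(1/s), &&|P_1\nabla F(r)|=O(1/s^2), &&-s\nabla F(r)=\hat u_1+O(1/\sigma),\\
&|q|=O(\sqrt\sigma), &&G(q)-\inf G=O(1/\sigma).
\end{aligned}
$$

*Proof.* A step with $\eta_j\mathcal R(w_j)\le1$ does not increase the risk (Ji and Telgarsky, 2018, Section 3). Since $\mathcal R(0)\le1$, convexity and (1) give $\nabla^2\mathcal R\preceq\mathcal RI\preceq I$ between iterates, so the path is slow. Apply Lemma 5 to $\mathcal R$, $F$ and $G$ in turn. ∎

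In particular $|w_t|=O(\ln t)$, so step sizes $\eta_j\le1$ leave directional error $\Omega(1/\ln t)$ whenever $\bar v\ne0$.

Call $\eta$ *short* for $f$ if $\eta\max\{1,\|\nabla^2h(\bar v)\|\}\le\frac12$. For the risk, $\|\nabla^2h(\bar v)\|\le h(\bar v)\le1$, so $\frac12$ is short and $\lambda\le1$. Short steps repair the offset while barely moving in $S^\perp$.

**Lemma 7.** *For each split $f$ there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose $|Px_0-\bar v|\le\epsilon_0$ and $\varphi(x_0)\le\epsilon$. From $x_0$, take $m$ steps of short size $\eta$ with errors at most $\epsilon^2$, where $m\eta\epsilon\le\epsilon_0$. Then, for $j\le m$,*
$$
\varphi(x_j)\le3\epsilon,\qquad |Qx_j-Qx_0|\le4j\eta\epsilon,
$$
$$
|Px_j-\bar v|\le e^{-0.9\lambda\eta j}|Px_0-\bar v|+O(\epsilon),\qquad |P\nabla f(x_j)|\le e^{-0.9\lambda\eta j}+O(\epsilon^2).
$$

The square in the last bound is essential: it lets a subsequent step of size $1/\epsilon$ leave the offset nearly intact.

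Say that $w$ is *settled at clock $s$* if
$$
|Pw-\bar v|\le e^{-s/2}\qquad\text{and}\qquad|P\nabla f(w)|\le e^{-3s/2}.
$$
A *block* at clock $s$ is one step of size $\theta e^s$ followed by $m$ steps of short size $\eta$.

**Lemma 8.** *Let $f$ be split, and let $s$ exceed a constant depending on $f$. Consider a block with $1/s\le\theta\le s/10$, with $2s/\lambda\le m\eta\le s^2$, and with errors at most $e^{-2s}$. Suppose its input is settled at clock $s$, with residual $r$ satisfying*
$$
|r|\le\delta s\qquad\text{and}\qquad|r-\theta\nabla f^\sharp(r)|\le\delta s .
$$
*Then its output $w^+$ is settled at clock $s+\theta$, with residual*
$$
r^+=r-\theta\big(\nabla f^\sharp(r)+\zeta\big),\qquad|\zeta|\le e^{-\delta s/2}.
$$
*Every iterate $x$ produced by the block has $|Px-\bar v|\le e^{-s/3}$, $\varphi(x)\le e^{-s/2}$ and $|Qx-Qw^+|\le1$.*

The step size $\theta e^s$ involves neither $\gamma$ nor the current risk. This is why the schedules can be fixed in advance.

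## 4 Risk and parameter convergence

### 4.1 Known horizon

Given $T$, define
$$
\tau:=\lfloor T/8\rfloor,\quad B:=\sqrt\tau,\quad\theta:=(\ln\tau)^{-1/2},\quad L:=B\theta^2,\quad N:=\lceil B\theta\rceil,\quad m:=\lceil B/\theta\rceil,
$$
and clocks $s_k:=B-\theta L+k\theta$. The schedule has four stages.

1. Take $2\tau$ steps of size $\frac12$.
2. Take one step of size $\tau B$, then $m$ steps of size $\frac12$.
3. For $k=0,\dots,N-1$, take one step of size $\theta e^{s_k}$, then $m$ steps of size $\frac12$.
4. Take one step of size $e^{s_N+L}$, then steps of size $\frac12$ until time $T$.

The last long step occurs at time $(3+o(1))\tau$, so for large $T$ at least $0.6T$ steps follow it.

**Theorem 9.** *For every dataset and either loss, there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. All iterates have risk at most 2, and each $w\in\{w_T,\bar w_T\}$ satisfies*
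$$
\mathcal R(w)-\bar{\mathcal R}\le e^{-\lambda T/2},\qquad|Pw-\bar v|\le e^{-\lambda T/4},
$$
*and, if $Z$ is nonempty,*
$$
\Big|\frac w{|w|}-\bar u\Big|\le\exp\Big(-\frac{c\sqrt T}{\ln T}\Big).
$$

The proof has three ingredients.

1. By Corollary 6, the gradient after the warm start contains both $\hat u$ and $\hat u_1$. Stage 2 therefore jumps to $B\hat u+L\hat u_1+o(L)$, which makes the separable part of $F$ exponentially small. Starting the clock slightly below $B$ ensures that $F$ has bounded curvature at the resulting residual.
2. By Lemma 8, stage 3 runs gradient descent on $F$. Only its strongly convex part still matters, so $|\nabla F|$ falls to $e^{-\Omega(L)}$.
3. By (3), the negative gradient of the risk now points along $\bar u$ up to error $e^{-\Omega(L)}$. Stage 4 follows it for a distance of order $e^L$ and then refines the offset.

### 4.2 Unknown horizon

An infinite schedule must keep making progress after each jump. The following one nests blocks for $\mathcal R$ inside blocks for $F$.

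Fix integers $K$ and $\tau$. Take $2\tau$ steps of size $\frac12$, and initialize two clocks $s:=\ln\tau$ and $\sigma:=\ln s$. The procedure $\mathrm{Long}(\theta)$ takes one step of size $\theta e^s$, takes $\lceil Ks\rceil$ steps of size $\frac12$, and adds $\theta$ to $s$. Repeat the following *epoch* forever.

1. Call $\mathrm{Long}(e^\sigma/K)$.
2. Call $\mathrm{Long}(1/K)$ a total of $\lceil K^2\sigma\rceil$ times.
3. Add $1/K$ to $\sigma$.

**Theorem 10.** *For every dataset and either loss, the following holds for all sufficiently large $K$ and all $\tau\ge\tau_0(K)$. All iterates have risk at most 2, and as $t\to\infty$,*
$$
\mathcal R(w_t)-\bar{\mathcal R}\le e^{-\Omega(t/\ln t)},\qquad|Pw_t-\bar v|\le e^{-\Omega(t/\ln t)}.
$$
*If $Z$ is nonempty, then $|w_t|=\Omega(t/\ln t)$ and $\big|w_t/|w_t|-\bar u\big|=O(\ln(t)^2/t)$. The constants depend on the data, $K$ and $\tau$.*

Each call simulates one step on $F$. Each epoch is then a block for $F$, and simulates one small step on $G$. Consequently the residual stays of size $O(\ln s)$, while the clock reaches $s$ within $O(s\ln s)$ steps.

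## 5 Lower bounds

Let $\mathcal D$ be the family of datasets
$$
z_1=(a,0,0),\quad z_2=(-a',0,0),\quad z_3=(0,\tfrac12,b),\quad z_4=(0,\tfrac12,-b'),\qquad a,a',b,b'\in[\tfrac14,\tfrac34].
$$
In each, $S$ is the first axis, $\bar u=(0,1,0)$ and $\gamma=\frac12$. Theorems 9 and 10 hold uniformly over $\mathcal D$ (see the end of Appendix D), so the following bounds do not come from deteriorating constants.

**Theorem 11.** *Fix either loss. The constants below are absolute.*

1. **(Known horizon.)** *Let $T$ be large, and suppose $\eta_0,\dots,\eta_{T-1}$ give $\max_{j\le T}\mathcal R(w_j)\le e^{\sqrt T}$ throughout $\mathcal D$. Then some dataset in $\mathcal D$ has $|Pw_T-\bar v|\ge e^{-CT}$ and $\mathcal R(w_T)-\bar{\mathcal R}\ge e^{-CT}$, and some dataset in $\mathcal D$ has*
$$
\Big|\frac{w_T}{|w_T|}-\bar u\Big|\ge\exp\big(-C\sqrt T\ln T\big).
$$
2. **(Unknown horizon.)** *Suppose an infinite schedule gives $\mathcal R(w_t)\le e^t$ for all $t$ throughout $\mathcal D$. Consider a dataset in $\mathcal D$ with $a\ne a'$ and $b=b'$ on which $Pw_t\to\bar v$. Then, for infinitely many $t$,*
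$$
\mathcal R(w_t)-\bar{\mathcal R}\ge e^{-Ct}\qquad\text{and}\qquad\Big|\frac{w_t}{|w_t|}-\bar u\Big|\ge\frac{c|\bar v|}t .
$$

Both parts rest on a budget for long steps, imposed by the strongly convex part of the data.

**Lemma 12.** *Let $H\ge1$ and $T\ge1$, and suppose $\max_{j\le T}\mathcal R(w_j)\le H$ throughout $\mathcal D$. Then*
$$
\sum_{j<T}\ln_+(\eta_j/H)\le CT+\ln H,
$$
*and some dataset in $\mathcal D$ has $|Pw_T-\bar v|\ge e^{-CT}$.*

This explains the exponent $\sqrt T$. Once the margin exceeds a multiple of $\sqrt T$, only steps of size $e^{\Omega(\sqrt T)}$ affect the direction, and the budget allows only $O(\sqrt T)$ of them.

## 6 Related work

The decomposition of the data, the ray, and the comparison with constrained optima are due to Ji and Telgarsky (2018). Ji, Dudík, Schapire and Telgarsky (2020) extended the qualitative picture to general losses. I know of no earlier directional rate faster than logarithmic for gradient descent on data with both a separable and a strongly convex part.

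The analysis of bounded steps builds on Soudry et al. (2018). For separable data, they study the residual $w_t-\hat u\ln t$ and handle degenerate support vectors by a recursion of margin problems. Theorem 4 and Lemma 5 recast that recursion so that it allows a strongly convex part and inexact steps. Exponential potentials over the support vectors also appear in Ji and Telgarsky (2021) and Wu, Braverman and Lee (2023).

Faster margin rates are known under separability. Normalized steps give polynomial rates (Nacson et al., 2019; Ji and Telgarsky, 2021), and momentum gives $\widetilde O(1/t^2)$ (Ji, Srebro and Telgarsky, 2021). Wang, Min and Wu (2024) obtain an exponential rate by explicitly rescaling the iterates, under a nondegeneracy assumption.

Large steps also accelerate the risk on separable data (Wu et al., 2024; Zhang et al., 2026; Gong and Li, 2026), where any accuracy can even be reached in a bounded number of steps (Musat and Boumal, 2026). Kale et al. (2026) give a predetermined infinite schedule with risk $\exp(-\Omega(t^{1/3}))$. Theorem 10 has a better exponent and needs no separability, although their tuning and constants depend only on the margin. On nonseparable data, large constant steps can produce cycles (Meng et al., 2024).

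Interlacing short and long steps goes back to the ravine method of Gelfand and Tsetlin (1961). Oymak (2021) and Kelner et al. (2022) use such schedules, the latter recursively, on strongly convex problems with separated curvature scales. Davis, Drusvyatskiy and Jiang (2024) alternate short steps with Polyak steps, and reach accuracy $\epsilon$ in $O(\ln(1/\epsilon)^2)$ iterations near a minimizer with quartic growth. The blocks of Section 3 apply this idea to a ravine which extends to infinity. Lower bounds for predetermined schedules over all smooth convex functions appear in Tsai et al. (2026) and Ma and Chen (2026); those concern function values and gradient norms.

## A Omitted proofs from Section 2

**Proof of Lemma 3.** On a sublevel set, each loss term of $\varphi$ is bounded, so (1) gives $\ell'\ge c\ell$ for these terms. Since $\nabla h\perp\hat u$,
$$
-\langle\nabla f(w),\hat u\rangle=\sum_{i\in Z}c_i\,\ell'(-\langle z_i,w\rangle)\langle z_i,\hat u\rangle\ge c\,\varphi(w).
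$$
Thus $\varphi=O(|\nabla f|)$. Strong convexity gives $\mu|Pw-\bar v|\le|\nabla h|\le|\nabla f|+\varphi$. Finally, $f-\inf f=h-h(\bar v)+\varphi=O(|Pw-\bar v|)+\varphi$. ∎

**Proof of Theorem 4.** If $Z$ is empty, then $f^\sharp=0$ and both parts are trivial. Assume otherwise.

*Part 1.* The optimality conditions for $\hat u$ give $\hat u=\sum_{i\in V}\alpha_iQz_i$ with $\alpha\ge0$. Choose such an $\alpha$ with maximal support $V_+$, and let $S_1:=\operatorname{span}\{Qz_i:i\in V_+\}$. Then
$$
f^\sharp(r)=\sum_{i\in V_+}\Big(\alpha_i\langle z_i,r\rangle+c_ie^{-\langle z_i,\bar v+r\rangle}\Big)+\sum_{i\in V\setminus V_+}c_ie^{-\langle z_i,\bar v+r\rangle}.
$$
Each term of the first sum is a coercive function of $\langle Qz_i,r\rangle$ with positive second derivative. That sum therefore satisfies the first condition of Definition 2 on $S_1$.

Suppose the second condition fails. By Gordan's theorem, some nonzero $\beta\ge0$ supported on $V\setminus V_+$ has $\sum_i\beta_iQz_i\in S_1$. Write this vector as $\sum_i\kappa_iQz_i$ with $\kappa$ supported on $V_+$. For small $\epsilon>0$, the coefficients $\alpha+\epsilon(\beta-\kappa)$ are nonnegative, represent $\hat u$, and have larger support. This is a contradiction.

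*Part 2.* Choose $\delta\le\frac1{10}$ with $\langle z_i,\hat u\rangle\ge1+2\delta$ for all $i\in Z\setminus V$. Fix $i$ and let $x:=-\langle z_i,w\rangle$.

If $i\in Z\setminus V$, then $e^s\ell'(x)\le e^s\ell(x)\le e^{s+x}=O(e^{-\delta s})$.

If $i\in V$, then by (1), both $e^s\ell'(x)$ and $e^s\ell(x)$ are within $e^{s+2x}=O(e^{-s+2\delta s})$ of
$$
e^{s+x}=e^{-\langle z_i,Pw+r\rangle}=e^{-\langle z_i,\bar v+r\rangle}+O(e^{\delta s-s/3}).
$$
Summing over $i$ and using $\nabla E=\nabla f^\sharp-\hat u$ gives (3). ∎

## B Omitted proofs from Section 3

Two one-step estimates are used repeatedly. Let $g:=\nabla f(w)$ and $w^+:=w-\eta(g+\zeta)$, and suppose $\eta\nabla^2f\preceq I$ and $\nabla^2h\succeq\mu P$ on $[w,w^+]$. Taylor's theorem gives
$$
f(w^+)\le f(w)-\frac\eta2|g|^2+\frac\eta2|\zeta|^2. \tag{4}
$$
With $A$ the mean Hessian of $f$ on the segment,
$$
P\nabla f(w^+)=(P-\eta PAP)Pg-\eta PAQg-\eta PA\zeta .
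$$
Only $\varphi$ contributes to $PAQ$ and to $Qg$. By (2) and convexity, both have norm at most $\phi:=\max\{\varphi(w),\varphi(w^+)\}$. Hence
$$
|P\nabla f(w^+)|\le(1-\mu\eta)|Pg|+\eta\phi^2+\eta\|A\|\,|\zeta|. \tag{5}
$$

**Proof of Lemma 5.** Discard initial terms so that the defining conditions hold, $\tau_j\ge3$ and $\tau_{j+1}\le\frac32\tau_j$. Write $g_j:=\nabla f(w_j)$ and $\Delta_j:=f(w_j)-\inf f$.

*Part 1.* Since $\sum_j\eta_j\tau_j^{-4}<\infty$, inequality (4) keeps the path in a sublevel set. By Lemma 3,
$$
\Delta_{j+1}\le\Delta_j-c\eta_j\Delta_j^2+C\eta_j\tau_j^{-4}.
$$
For a large constant $M$, induction gives $\Delta_j\le M/\tau_j$. Indeed, if $\Delta_j\le M/(2\tau_j)$, then $\Delta_{j+1}\le2M/(3\tau_j)\le M/\tau_{j+1}$. Otherwise,
$$
\Delta_{j+1}\le\frac M{\tau_j}-\Big(\frac{cM^2}4-C\Big)\frac{\eta_j}{\tau_j^2}\le\frac M{\tau_j}-\frac{M\eta_j}{\tau_j^2}\le\frac M{\tau_{j+1}}.
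$$
Thus $|Qg_j|\le\varphi(w_j)\le\Delta_j=O(1/\tau_j)$, and (5) becomes
$$
|Pg_{j+1}|\le(1-\mu\eta_j)|Pg_j|+C\eta_j\tau_j^{-2}.
$$
Since $\tau_{j+1}^{-2}\ge(1-\mu\eta_j/2)\tau_j^{-2}$ for large $j$, induction gives $|Pg_j|=O(\tau_j^{-2})$. Lemma 3 then bounds $|Pw_j-\bar v|$.

*Part 2.* Let $s_j:=\ln\tau_j$ and $\theta_j:=s_{j+1}-s_j$, so that $\eta_j=\theta_j\tau_j(1+O(1/\tau_j))$. Then
$$
r_{j+1}=r_j-\theta_j\big(p_j+O(1/\tau_j)\big),\qquad p_j:=\hat u+\tau_jQg_j=O(1). \tag{6}
$$
In particular $|r_j|=O(s_j)$. The vector $p_j$ is the gradient at $r_j$ of the convex function
$$
\Psi_j(r):=\langle\hat u,r\rangle+\tau_j\,\varphi(Pw_j+s_j\hat u+r),\qquad r\in S^\perp,
$$
and $\Psi_j(0)=O(1)$.

Since $\varphi(w_j)=O(1/\tau_j)$, (1) gives $\langle z_i,w_j\rangle\ge s_j-C$ for $i\in Z$. Hence $\langle z_i,r_j\rangle\ge-C$ for $i\in V$. The representation of $\hat u$ in Theorem 4 yields $\Psi_j(r_j)\ge\langle\hat u,r_j\rangle\ge-C$. By convexity, $\langle p_j,r_j\rangle\ge\Psi_j(r_j)-\Psi_j(0)\ge-C$. Squaring (6) now gives $|r_{j+1}|^2\le|r_j|^2+C\theta_j$, so $|r_j|^2=O(s_j)$.

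*Part 3.* By parts 1 and 2, (3) applies for large $j$. Together with $\tau_j|Pg_j|=O(1/\tau_j)$, it gives the gradient formula. It also shows that (6) is a step on $f^\sharp$ with error $O(e^{-\delta s_j})=O(s_j^{-2})$, and that $E(r_j)=O(1)$. The Hessian condition follows from $\nabla^2f^\sharp\preceq EI$ and $\theta_j\to0$. ∎

**Proof of Lemma 7.** Let $\mu:=0.9\lambda$ and $\beta:=\max\{1,\|\nabla^2h(\bar v)\|\}$. Choose $\rho\le\frac14$ so that $\mu P\preceq\nabla^2h(x)\preceq1.5\beta I$ whenever $|Px-\bar v|\le\rho$. Let $d_j:=|Px_j-\bar v|$.

Suppose $d_k\le\rho$ and $\varphi(x_k)\le3\epsilon$ for all $k\le j$. Each of these steps is a step on $h$ with error at most $4\epsilon$, so
$$
d_{k+1}\le(1-\mu\eta)d_k+4\eta\epsilon,\qquad|Qx_{k+1}-Qx_k|\le4\eta\epsilon .
$$
For small $\epsilon_0$, it follows that $d_{j+1}\le e^{-\mu\eta(j+1)}d_0+4\epsilon/\mu\le\rho$ and $|x_{j+1}-x_0|\le2\rho+4\epsilon_0\le1$. Then $\varphi(x_{j+1})\le3\epsilon$ by (2). This proves the first three bounds by induction.

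Between iterates, $\eta\nabla^2f\preceq\eta(1.5\beta+3\epsilon)I\preceq I$. Also $|P\nabla f(x_0)|\le1$ for small $\epsilon_0$. Iterating (5) gives the last bound. ∎

**Proof of Lemma 8.** Let $x_0$ be the point after the long step. Since the input is settled,
$$
|Px_0-\bar v|\le e^{-s/2}+\theta(e^{-s/2}+e^{-s})\le se^{-s/2}.
$$
By (3),
$$
Qx_0=(s+\theta)\hat u+r-\theta\nabla f^\sharp(r)+O(\theta e^{-\delta s}).
$$
Hence $\varphi(x_0)=O(e^{-s+\delta s})\le\epsilon:=e^{-0.85s}$, and Lemma 7 applies to the short steps.

Since $e^{-0.9\lambda\eta m}\le e^{-1.8s}$, the output has $|Pw^+-\bar v|=O(e^{-0.85s})$ and $|P\nabla f(w^+)|=O(e^{-1.7s})$. It is therefore settled at clock $s+\theta\le1.1s$. The short steps move $Qx$ by at most $4s^2\epsilon\le\theta e^{-\delta s}$, which gives the formula for $r^+$. The bounds on intermediate iterates also follow from Lemma 7. ∎

## C Omitted proofs from Section 4

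**Proof of Theorem 9.** Let $T\to\infty$, so that $\theta\to0$, $L=o(B)$ and $L=\Theta(\sqrt T/\ln T)$. Assume $Z$ is nonempty. (Otherwise $Qw_j$ and all residuals vanish, and only the estimates on $Pw_j$ below are needed.)

*Stages 1 and 2.* After stage 1, Corollary 6 holds with $\ln\tau=\theta^{-2}$; let $r$ be the residual there. The step of size $\tau B$ moves $Pw$ by $O(B/\tau)=o(1)$. It moves $Qw$ to $B\hat u+\xi$, where
$$
\xi=-B\nabla F(r)+O(\ln\tau+B\tau^{-\delta}).
$$
The second row of Corollary 6 gives
$$
|P_1\xi|=O(\theta^2L),\qquad\xi=L\hat u_1+o(L).
$$
In particular $\varphi\le e^{-0.9B}$ at this point. Apply Lemma 7 with $\epsilon=e^{-0.9B}$. Since $m/B\to\infty$, the short steps end at a point settled at clock $s_0=B-\theta L$, with residual
$$
r_0=\theta L\hat u+\xi+o(1).
$$
Set $r^*:=\bar v_1+L\hat u_1$, so that $|r_0-r^*|=o(L)$. For $i\in V_+$, the vector $Qz_i$ lies in the range of $P_1$, so $\langle z_i,r_0\rangle\ge\theta L-O(\theta^2L)\to\infty$. For $i\in V\setminus V_+$, we have $\langle z_i,r_0\rangle\ge L-o(L)$. Thus $E(r_0)\le1$.

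*Stage 3.* The claim is that, for $k\le N$, the point after $k$ blocks is settled at clock $s_k$ and its residual satisfies
$$
E(r_k)\le4/\gamma^2,\qquad|r_k-r^*|\le L/2. \tag{7}
$$
Suppose this holds up to some $k<N$. Then $|\nabla F(r_k)|=O(1)$ and $|r_k|=O(L)=o(s_k)$. Lemma 8 shows that the next point is settled, and that
$$
r_{k+1}=r_k-\theta\big(\nabla F(r_k)+\zeta_k\big),\qquad|\zeta_k|\le e^{-L}.
$$

For the first part of (7), note that $\langle\nabla E,\hat u\rangle=-E$, so $|\nabla E|\ge\gamma E$. The log-sum-exp function $\ln E$ has gradient and Hessian of norm at most 1. Therefore
$$
\ln\frac{E(r_{k+1})}{E(r_k)}\le-\theta\,\frac{\langle\nabla E(r_k),\hat u+\nabla E(r_k)\rangle}{E(r_k)}+o(\theta)\le\theta\big(2-\gamma^2E(r_k)\big).
$$
So $E$ does not increase when it exceeds $2/\gamma^2$, and otherwise it at most doubles.

For the second part, (2) gives $\varphi_1(r_k)\le e^{L/2}\varphi_1(r^*)=O(e^{-L/2})$. The update is thus a step on $h_1$ with error $O(e^{-L/2})$, and it moves $Q_1r_k$ by $O(\theta e^{-L/2})$.

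Let $d_k:=|P_1r_k-\bar v_1|$ and $\psi_k:=\min\{1,d_k\}$. Strong convexity on the unit ball around $\bar v_1$, and convexity outside it, give
$$
\langle\nabla h_1(r_k),P_1r_k-\bar v_1\rangle\ge c\,d_k\psi_k .
$$
Also $|\nabla h_1(r_k)|=O(\psi_k)$. This follows from smoothness if $d_k\le1$, and from $|\nabla h_1|\le|\nabla F|+\varphi_1$ otherwise. For small $\theta$, an exact step on $h_1$ therefore leaves squared distance at most $d_k^2-c\theta d_k\psi_k$. Hence
$$
d_{k+1}\le d_k-\tfrac c2\theta\psi_k+O(\theta e^{-L/2}). \tag{8}
$$
Summing these estimates gives $|r_{k+1}-r^*|\le2|r_0-r^*|+O(Le^{-L/2})=o(L)$, which completes the induction.

Since $d_0=o(L)$ and $N\theta\ge L$, inequality (8) brings $d_k$ below 1 within $N/2$ blocks and is a contraction thereafter. Thus $d_N\le e^{-cL/4}+O(e^{-L/2})$, and
$$
|\nabla F(r_N)|\le e^{-\Omega(L)}.
$$

*Stage 4.* The long step moves $Pw$ by at most $e^{L-s_N/2}=o(1)$. By (3), it moves $Qw$ to
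$$
s_N\hat u+r_N+e^L\big(\hat u-\nabla F(r_N)+O(e^{-\delta s_N})\big)=e^L\big(\hat u+O(e^{-\Omega(L)})\big).
$$
At this point $\varphi\le\exp(-e^L/2)\le e^{-T}$. Apply Lemma 7 with $\epsilon=e^{-T}$ to the remaining steps, of which there are at least $0.6T$. They move $Qw$ by $o(1)$, and since $\lambda\le1$,
$$
|Pw_T-\bar v|=O(e^{-0.27\lambda T}),\qquad\mathcal R(w_T)-\bar{\mathcal R}\le O(|Pw_T-\bar v|^2)+3e^{-T}=O(e^{-0.54\lambda T}).
$$
This proves all three bounds for $w_T$. The risk is at most 1 during stage 1, and at most $\bar{\mathcal R}+o(1)\le2$ afterwards.

*The constrained optimum.* Since $h(\bar w_T)\le\mathcal R(\bar w_T)\le\mathcal R(w_T)$, the risk bound carries over, and strong convexity gives $|P\bar w_T-\bar v|=O(e^{-0.27\lambda T})$.

Let $\rho:=|w_T|\ge e^L/2$. Comparison with the feasible point $\bar v+(\rho-|\bar v|)\bar u$ gives $\varphi(\bar w_T)=O(e^{-\gamma\rho})$. So $\langle Qz_i,\bar w_T\rangle\ge\gamma\rho-C$ for $i\in Z$. The coefficients in Theorem 4 satisfy $\sum_i\alpha_i=|\hat u|^2=\gamma^{-2}$, whence $\langle\bar u,\bar w_T\rangle\ge\rho-C$. Consequently
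$$
\Big|\frac{\bar w_T}{|\bar w_T|}-\bar u\Big|^2=2-\frac{2\langle\bar u,\bar w_T\rangle}{|\bar w_T|}\le\frac{2C}\rho=O(e^{-L}).\qquad∎
$$

**Proof of Theorem 10.** Let $M$ bound the gradient and Hessian of $G$ within distance 1 of $\{G\le\inf G+1\}$. Fix $K\ge\max\{20,4/\lambda,2/\lambda_1,M+1\}$ such that $1/K$ is short for $F$. Then take $\tau$ large. Until the final paragraph, constants do not depend on $\tau$.

Let $\sigma_k:=\ln\ln\tau+k/K$ be the value of $\sigma$ in epoch $k$. By Corollary 6, the warm start is settled for $\mathcal R$ at clock $\ln\tau$. Its residual $r_0$ is settled for $F$ at clock $\sigma_0$. The residual $q_0$ of $r_0$ has $|q_0|=O(\sqrt{\sigma_0})$ and $G(q_0)\le\inf G+\frac12$.

*The clocks.* An epoch increases $s$ by $e^\sigma/K+\lceil K^2\sigma\rceil/K$, and increases $e^\sigma$ by $(e^{1/K}-1)e^\sigma$. Since $1/K<e^{1/K}-1<2/K$, induction gives $e^\sigma/2\le s\le e^\sigma$ at the start of every epoch. Hence $e^\sigma/2\le s\le2e^\sigma$ throughout. The conditions of Lemma 8 on $\theta$ and $m\eta$ therefore hold in two senses:

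- each call is a block for $\mathcal R$ at clock $s$;
- the arguments of the calls in an epoch are the step sizes of a block for $F$ at clock $\sigma$, with $\theta=\eta=1/K$.

*Claim 1: any sequence of steps on $G$ from $q_0$, of size $1/K$ and with errors $|\zeta_k|\le e^{-\delta_1\sigma_k/2}$, has $|q_k|=O(\sqrt{\sigma_k})$.*

While $G(q_k)\le\inf G+1$, the next step has length at most 1, so (4) applies. The total increase of $G$ is at most $\sum_k|\zeta_k|^2/(2K)\le\frac12$, so the sequence never leaves this sublevel set. In particular $|q_k|=O(\sigma_k)$, and $|q_k||\zeta_k|=O(1)$. Convexity gives $\langle\nabla G(q_k),q_k\rangle\ge\inf G-G(0)$. Squaring the update yields $|q_{k+1}|^2\le|q_k|^2+C/K$, which proves the claim.

*Claim 2: consider any sequence of steps on $F$ from $r_0$, whose sizes are the arguments of the calls and whose errors in epoch $k$ are at most $e^{-2\sigma_k}$. Its iterates in epoch $k$ have norm $O(\sigma_k)$.*

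Suppose inductively that the inputs of epochs $0,\dots,k$ are settled, and that their residuals begin a sequence as in Claim 1. Continue that sequence with exact steps. Claim 1 then bounds both $|q_k|$ and $|q_k-\nabla G(q_k)/K|$ by $O(\sqrt{\sigma_k})\le\delta_1\sigma_k$. So Lemma 8 applies to $F$ and continues the induction. Its last assertion bounds the iterates of the epoch.

*The actual iterates.* Suppose inductively that the inputs of all calls up to the current one are settled, and that their residuals begin a sequence as in Claim 2. Continuing it with exact steps shows that the current residual $r$ and the point $r-\theta\nabla F(r)$ have norm $O(\sigma)=O(\ln s)\le\delta s$. So Lemma 8 applies to $\mathcal R$. The new error is at most $e^{-\delta s/2}\le(2s)^{-2}\le e^{-2\sigma}$, which continues the induction.

Thus every iterate produced by a call $\mathrm{Long}(\theta)$ at clock $s$ satisfies
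$$
|Pw_t-\bar v|\le e^{-s/3},\qquad\mathcal R(w_t)-\bar{\mathcal R}=O(e^{-s/2}),\qquad w_t=(s+\theta)\hat u+O(\ln s).
$$

Finally, epoch $k$ takes $O(\sigma_ke^{\sigma_k})$ steps, and these bounds grow geometrically. Hence $t=O(s\ln s)$, so $s=\Omega(t/\ln t)$. Substituting this into the last display proves the theorem. ∎

## D Omitted proofs from Section 5

Write $w=(x,u,y)$. On $\mathcal D$, the coordinate $x$ evolves independently of $(u,y)$. All constants in this appendix are absolute.

**Proof of Lemma 12.** The first coordinate runs gradient descent on $h(x)=\frac14(\ell(-ax)+\ell(a'x))$. Its minimizer $\bar x$ is zero exactly when $a=a'$.

*A path of datasets with fixed curvature.* If $a'=\kappa a$, rescaling shows that $h''(\bar x)=a^2\chi(\kappa)$ for a positive continuous function $\chi$. Let $J:=[0.16\chi(1),0.25\chi(1)]$. Fix $\kappa_0>1$ so close to 1 that
$$
a=\sqrt{\mu/\chi(\kappa)},\qquad a'=\kappa a
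$$
lie in $[\frac14,\frac34]$ for all $\mu\in J$ and $\kappa\in[1,\kappa_0]$. Along this path $h''(\bar x)=\mu$.

Define
$$
D_j:=\min\Big\{1,\frac{|1-\eta_j\mu|}{\max\{1,\eta_j\}}\Big\}.
$$
Here $J\subset(0,\frac12]$. So $D_j\ge\frac12$ if $\eta_j\le1$, and $D_j=\min\{1,|\mu-1/\eta_j|\}$ otherwise. In either case $\int_J\ln D_j\,d\mu\ge-C$. We may therefore fix $\mu\in J$ with $\sum_{j<T}\ln D_j\ge-CT$.

Let $d_j(\kappa):=|x_j-\bar x|$ and $Y_j:=\max_\kappa d_j(\kappa)$. Since $d_j$ is continuous and $d_j(1)=0$, it takes every value in $[0,Y_j]$. Moreover $Y_0\ge c$, and $Y_j\le CH$ because $h(x)\ge|x|/16$. The key estimate is
$$
Y_{j+1}\ge c\,D_j^2\max\{1,\eta_j/H\}\,Y_j. \tag{9}
$$
To prove it, fix a large constant $Y_*$ and abbreviate $Y:=Y_j$ and $\eta:=\eta_j$.

*Case $Y\le Y_*$.* Choose $\kappa$ with $d_j=c_1D_jY$. For a small enough constant $c_1$, the slope $A:=h'(x_j)/(x_j-\bar x)$ satisfies $|A-\mu|\le D_j/2$. Then
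$$
d_{j+1}=|1-\eta A|\,d_j\ge\tfrac12\max\{1,\eta\}D_jd_j,
$$
which gives (9).

*Case $Y>Y_*$.* Since $Y\le CH$, it suffices to show $Y_{j+1}\ge c\max\{Y,\eta\}$. Note that $|h'(x_j)|\ge c$ whenever $d_j\ge1$.

- For the logistic loss, $|h'|\le1$. If $\eta\le Y/2$, a dataset with $d_j=Y$ has $d_{j+1}\ge Y/2$. Otherwise, one with $d_j=1$ has $d_{j+1}\ge c\eta-1\ge c\eta/2$.
- For the exponential loss, compare a dataset with $d_j=Y/4$, where $|h'(x_j)|\le Ce^{3Y/16}$, and one with $d_j=Y$, where $|h'(x_j)|\ge ce^{Y/4}$. If $\eta|h'(x_j)|\le Y/8$ for the first, then $Y_{j+1}\ge Y/8$ and $\eta=O(Y)$. Otherwise $\eta|h'(x_j)|\ge2Y$ for the second, and $Y_{j+1}\ge\eta|h'(x_j)|/2\ge\max\{Y,c\eta\}$.

Multiplying (9) over $j<T$ gives
$$
\ln(CH)\ge\ln Y_T\ge\sum_{j<T}\ln_+(\eta_j/H)-CT,
$$
which proves both claims. ∎

**Proof of Theorem 11, part 1.** Apply Lemma 12 with $H=e^{\sqrt T}$. This gives the offset bound, and the risk bound follows from $h(x)-h(\bar x)\ge c\min\{1,|x-\bar x|^2\}$. It also shows that $\eta_j\le e^{C_0T}$ for some $C_0\ge1$, and that only $O(\sqrt T)$ steps have $\eta_j\ge e^{2\sqrt T}$.

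For the direction, take $a=a'$, so that $x_j=0$. Use the parameters $b+\epsilon$ and $b-\epsilon$ for $z_3$ and $z_4$, with $b\in[0.4,0.5]$ and $|\epsilon|\le\frac18$. Writing $g_j^\pm:=\ell'\big(-u_j^\epsilon/2\mp(b\pm\epsilon)y_j^\epsilon\big)$, the iterates obey
$$
u^\epsilon_{j+1}=u^\epsilon_j+\frac{\eta_j}8(g_j^++g_j^-),\qquad y^\epsilon_{j+1}=y^\epsilon_j+\frac{\eta_j}4\big((b+\epsilon)g_j^+-(b-\epsilon)g_j^-\big). \tag{10}
$$

*The symmetric path.* At $\epsilon=0$ we have $y_j=0$, and the increasing sequence $u_j$ does not depend on $b$. Define
$$
\beta_j:=\frac{\eta_j}2\ell'(-u_j/2)=2(u_{j+1}-u_j),\qquad\theta_j:=\frac{\eta_j}2\ell''(-u_j/2)\le\beta_j.
$$
Then
$$
\nu:=\sum_{j<T}\min\{1,\beta_j\}=O(\sqrt T).
$$
Indeed, indices with $u_j\le6\sqrt T$ contribute at most $12\sqrt T+1$. Those with $\eta_j\ge e^{2\sqrt T}$ contribute $O(\sqrt T)$. All others have $\beta_j\le e^{-\sqrt T}$.

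Let $t$ be the first index with $u_t>12C_0T$, or $t:=T$ if there is none.

*The linear response.* Differentiating (10) at $\epsilon=0$ gives $\dot y_{j+1}=(1-b^2\theta_j)\dot y_j+\beta_j$. Thus $\dot y_t=p(b^2)$, where
$$
p(\mu):=\sum_{j<t}\beta_j\prod_{j<k<t}(1-\mu\theta_k).
$$
Since $(1+2\theta)/(1+\theta)\le e^{\min\{1,\theta\}}$,
$$
\max_{\mu\in\mathbb C,\,|\mu|\le2}|p(\mu)|\le p(-2)\le e^\nu p(-1),\qquad p(-1)\ge\sum_{j<t}\beta_j=2u_t.
$$
Let $I:=[0.16,0.25]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
$$
|p(-1)|\le\Big(\max_I|p|\Big)^\omega\Big(\max_{|\mu|\le2}|p|\Big)^{1-\omega},
$$
where the absolute constant $\omega\in(0,1)$ is the harmonic measure of $I$ at $-1$ in $\{|\mu|<2\}\setminus I$. Hence $b$ can be fixed so that
$$
|p(b^2)|\ge e^{-C_1\sqrt T}u_t. \tag{11}
$$

*The nonlinear terms.* Allow complex $\epsilon$, and let $\Delta_j:=|u_j^\epsilon-u_j|+|y_j^\epsilon|+|\epsilon|$. On the complex disc of radius $\frac18$ around $-u_j/2\le0$, the function $\ell'$ is holomorphic, and $|\ell'|,|\ell''|\le3\ell'(-u_j/2)$. So, as long as $\Delta_j\le\frac18$, step $j$ of (10) has length $O(\beta_j)$, and
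$$
\Delta_{j+1}\le(1+C\beta_j)\Delta_j .
$$
For $j<t-1$ we have $\beta_j=O(T)$. Therefore
$$
\Lambda:=\prod_{j<t-1}(1+C\beta_j)\le e^{O(\nu\ln T)}\le e^{O(\sqrt T\ln T)}.
$$
On the disc $|\epsilon|\le\epsilon_1:=1/(8\Lambda)$, it follows that $\Delta_j\le\frac18$ for all $j<t$. There $y_t^\epsilon$ is holomorphic in $\epsilon$, and $|u_t^\epsilon|+|y_t^\epsilon|=O(u_t)$. Cauchy's estimates give, for $|\epsilon|\le\epsilon_1/2$,
$$
y_t^\epsilon=\epsilon\,p(b^2)+O(u_t|\epsilon|^2/\epsilon_1^2),\qquad|y_t^\epsilon|=O(u_t|\epsilon|/\epsilon_1).
$$
Take the real value $\epsilon:=c\,\epsilon_1^2e^{-C_1\sqrt T}$, with $c$ small. By (11),
$$
e^{-O(\sqrt T\ln T)}u_t\le|y_t^\epsilon|=o(u_t).
$$
Also $u_t^\epsilon\ge e^{-1/8}u_t$, because $\ln\ell'$ is 1-Lipschitz on $\mathbb R$.

If $t<T$, both $z_3$ and $z_4$ now have margin at least $u_t/4\ge3C_0T$. By induction, the remaining steps move the iterate by at most $Te^{C_0T}e^{1-3C_0T}\le e^{-T}$ in total, which is negligible compared with $|y_t^\epsilon|$. In either case,
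$$
\Big|\frac{w_T}{|w_T|}-\bar u\Big|\ge\frac{|y_T^\epsilon|}{|w_T|}\ge e^{-O(\sqrt T\ln T)}.\qquad∎
$$

**Proof of Theorem 11, part 2.** Applying Lemma 12 with $H=e^T$ for every $T$ gives $\eta_t\le e^{C(t+1)}$. When $b=b'$, we have $y_t=0$ and
$$
0\le u_{t+1}-u_t\le e^{C(t+1)-u_t/2}.
$$
If $u_t\ge2(C+1)t$ held for all large $t$, these increments would be summable, which is a contradiction. So $u_t=O(t)$ for infinitely many $t$.

At those times, $\mathcal R(w_t)-\bar{\mathcal R}\ge\frac12\ell(-u_t/2)\ge e^{-O(t)}$. Since $|x_t|\to|\bar v|\ne0$, the directional error at all large such times is at least $|x_t|/|w_t|\ge c|\bar v|/t$. ∎

**Uniformity of the upper bounds over $\mathcal D$.** Throughout $\mathcal D$, we have $\hat u=(0,2,0)$ and $Z=V=V_+=\{3,4\}$, and one may take $\delta=\frac1{10}$. The function $F$ has no separable part and is strictly convex on all of $S^\perp$, so $G$ is trivial.

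The remaining constants and thresholds in Appendices A–C come from the minimizers of $h$ and $F$, the radii of their sublevel sets, and two-sided bounds on their Hessians over bounded sets. These functions are coercive on $S$ and $S^\perp$ respectively, have positive definite Hessians, and depend smoothly on $(a,a',b,b')$. Compactness makes all these bounds uniform. Hence one choice of $(c,T_0)$ in Theorem 9, and one choice of $(K,\tau)$ in Theorem 10, serves all of $\mathcal D$.
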